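# Degree Bounds for Direct Estimates of Critical Clearing Time Sensitivity under Tight Inequality Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*—The sensitivity of critical clearing time (CCT) to a protection limit is usually obtained from simulated critical trajectories. A direct method would use an invariant set instead. We bound what such a method loses when the boundary of the set is given by a polynomial of degree $D$. We consider a two-sided limit on one linear output, let the limit tend to zero, and assume that the normalized polynomial stays bounded on the scale of the limit. Let $N$ be the time–bandwidth product of the linearized fault response. For even $D$, the best set underestimates CCT and its slope by a factor of at most $(DN)^{1/D}$. This exponent is optimal. In suitably tuned lossless swing networks with one frequency limit, every set of degree $D$ or $D+1$, even one tailored to the fault, loses at least a constant times $N^{1/D}/D$. Guaranteeing a factor $\Lambda\ge2$ takes degree of order $1+\log N/\log\Lambda$. With $n\ge D$ machines, the loss can be at least of order $\sqrt{(n/D)/\log(2n/D)}$ for any prescribed number of inequalities, provided that the damping is small enough.

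## I. Introduction

Ride through requirements and relay settings place limits on the transient response of a power system. A fault may leave the machines in synchronism and still trip generation by driving a monitored quantity past its limit. The critical clearing time (CCT) must then be defined with the limits included. Its sensitivity to a limit tells a planner how much clearing time a revised setting would buy.

Praprost and Loparo [1] described the stability boundary of such constrained systems. Mishra, Pal and Centeno [2] derived first order CCT sensitivities for trajectories that reach or graze a limit, and extended the work with Biswas [3]. Their formulas need a critical trajectory, which is found by repeated time domain simulation. The reason given in [2, Sec. IV] is that a tractable direct method for constrained CCT is lacking. This raises the question of how accurate a direct method can be.

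Anghel, Milano and Papachristodoulou [4] constructed polynomial Lyapunov functions for power systems, and Mishra et al. [5] did so under ride through constraints. The closest work on accuracy concerns the peak of an impulse response. Feron [6] gave stiff linear systems of order $n$ on which the best invariant ellipsoid overestimates the peak by a factor approaching $2n-1$ (see [7, Example 2]). Quadratic bounds on the peak of a matrix exponential are studied in [8]. Abate et al. [7] and Chesi and Shen [9] reduced the conservatism by using polynomials of higher degree. For switched systems, Parrilo and Jadbabaie [10] proved accuracy guarantees that improve with the degree, and Ahmadi and Jungers [11] showed that no fixed degree certifies stability. For a single system and a single fault, we know of no earlier determination of the worst-case loss above degree two.

In this paper, we determine the order of that loss for every fixed degree $D\ge2$, for tight limits and under a boundedness condition on the polynomial. We also find the order of the degree needed to guarantee a given factor $\Lambda\ge2$. The lower bounds use only the invariance of the set. They therefore hold whether or not the set is convex, comes from a Lyapunov function, or can be verified by sums of squares. The examples are copies of the single machine test system of [2], linked only by a common frequency limit.

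## II. Direct Methods for Constrained Systems

We consider the post-fault system and constraint

$$\dot x=f(x),\qquad |cx|<p, \tag{1}$$

where $c$ is a row vector and $p>0$ is the protection setting. The flow of $f$ is $\varphi_t$, and $x_{cl}(\tau)$ is the state after a fault of duration $\tau$. We assume the following.

(A1) $f$ is $C^2$, $f(0)=0$, and $A=f'(0)$ is Hurwitz.

(A2) $x_{cl}$ is $C^2$ and $x_{cl}(0)=0$, so the pre-fault and post-fault equilibria agree. With $b=x_{cl}'(0)$, the response $g(t)=ce^{At}b$ is not identically zero.

Norms of $g$ are taken over $t\ge0$, and logarithms are natural.

### A. CCT and Its Sensitivity to the Limit

The constrained stability region $S_p$ consists of the states whose trajectories converge to $0$ and satisfy the constraint for all $t\ge0$. The CCT is

$$t_{cr}(p)=\inf\{\tau\ge0: x_{cl}(\tau)\notin S_p\}.$$

For small $x$, the trajectory $\varphi_t(x)$ decays exponentially. Variation of constants then gives $\varphi_t(x)=e^{At}x+O(|x|^2)$, uniformly in $t\ge0$. Hence the peak of $|c\varphi_t(x_{cl}(\tau))|$ is $\tau\|g\|_\infty+O(\tau^2)$, and

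$$\lim_{p\to0}\frac{t_{cr}(p)}{p}=\frac1{\|g\|_\infty}. \tag{2}$$

This is the first order sensitivity of CCT to the setting at $p=0$.

Our bounds involve the time–bandwidth product

$$N=\frac{\|g\|_2\,\|\dot g\|_2}{\|g\|_\infty^2}, \tag{3}$$

which measures the number of significant swings. For the speed of a single machine with damping ratio $\zeta$, it equals $\sqrt{1+4\zeta^2}/(4\zeta)$.

### B. Certificates and Their Loss

A *certificate of degree $D$ with $s$ inequalities* assigns to each small $p>0$ a set $\Omega_p$ and continuous functions $W_p^1,\dots,W_p^s$ on the state space, with the following properties.

(C1) $\Omega_p$ is open and positively invariant, and $0\in\Omega_p\subset S_p$.

(C2) Each $W_p^j$ is nonnegative on $\Omega_p$ and has $W_p^j(0)=1$. Every point of $\partial\Omega_p$ is a zero of some $W_p^j$.

(C3) Every sequence $p\to0$ has a subsequence along which each function $x\mapsto W_p^j(px)$ converges, uniformly on bounded sets, to a polynomial of degree at most $D$.

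If the $W_p^j$ are polynomials of degree at most $D$, then (C3) says exactly that they are bounded on the ball of radius $p$, uniformly in $p$. The sets and functions may be chosen with full knowledge of the system, the fault and the setting. The definition covers the following methods.

- *Polynomial Lyapunov functions.* Let $V_p\ge0$ have degree at most $D$ and $V_p(0)=0$, and let the component $\Omega_p$ of $\{V_p<1\}$ satisfy (C1). Take $W_p=1-V_p$. Then (C3) holds if $\Omega_p$ contains the ball of radius $\kappa p$ for some fixed $\kappa>0$, as the classical energy estimate does.
- *Energy functions.* A fixed smooth function with a nondegenerate minimum at $0$, cut at a level of order $p^2$, gives $D=2$.
- *Barrier functions and intersections.* No decrease condition is imposed inside $\Omega_p$, and $s$ may exceed one.
- *The transformed system.* The vector field $(p^2-(cx)^2)f(x)$ used in [1], [2] has the same orbits as $f$ in $S_p$, so it yields the same invariant sets.

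The direct estimate of CCT is

$$\hat t(p)=\inf\{\tau\ge0:x_{cl}(\tau)\notin\Omega_p\}\le t_{cr}(p).$$

The *loss* of the best certificate is

$$L_{D,s}=\inf_{\text{certificates}}\ \liminf_{p\to0}\frac{t_{cr}(p)}{\hat t(p)},\qquad L_D=L_{D,1}. \tag{4}$$

By (2), this is also the ratio of the true sensitivity to the largest sensitivity that can be certified.

## III. Derivation of the Bounds

### A. Overview

Below, a *test system* is a lossless swing network with one frequency limit, of the form given in Section III-C.

**Theorem 1.** For every system satisfying (A1)–(A2) and every even $D\ge2$,

$$L_D\le(DN)^{1/D}\le\sqrt2\,N^{1/D}.$$

**Theorem 2.** For every even $D\ge2$ and every $Q\ge2$, there is a test system with $N\le Q$ and all damping ratios at least $1/Q$ such that

$$L_D\ge L_{D+1}\ge2^{-18}\,\frac{Q^{1/D}}{D}.$$

Thus, for each fixed even $D$, the worst loss over systems with $N\le Q$ has order exactly $Q^{1/D}$. The next odd degree does not improve the order.

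**Theorem 3.** Let $n\ge D\ge2$, $s\ge1$ and $\lambda=n/D$. There is a test system with $n$ machines, whose damping depends on $s$, such that

$$L_{D,s}\ge\frac1{20}\sqrt{\frac{\lambda}{\log 2\lambda}}.$$

For $s=1$, it can be chosen with $N\le(2^{17}\lambda)^D$ and all damping ratios at least $(2^{17}\lambda)^{-D}$.

**Corollary 4.** For $Q\ge2$ and $\Lambda\ge2$, let $D^*$ be the least $D\ge2$ such that $L_D\le\Lambda$ for every system satisfying (A1)–(A2) with $N\le Q$. Then

$$\frac{\log Q}{40\log\Lambda}<D^*\le2+\frac{2\log Q}{\log\Lambda}.$$

The lower bounds use modal frequencies that have no short integer relation. We show that an invariant set of low degree must then allow, up to a factor of two in amplitude, for all machines swinging in phase. We choose the dispatch so that the actual response stays far below that level. That low degree reasoning misses long relations is familiar from Grigoriev's bound for parity equations [12].

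### B. A Lyapunov Function of Degree $D$

The proof of Theorem 1 applies the classical inequality $\|u\|_\infty^2\le2\|u\|_2\|\dot u\|_2$ to a power of the output. Taking powers of the output is the lifting used in [7].

Write $D=2d$, $y(t)=ce^{At}x$ and $\alpha=\|\dot g\|_2/\|g\|_2$. Define

$$V_0(x)=d\int_0^\infty\left(\alpha\,y^{D}+\alpha^{-1}y^{D-2}\dot y^2\right)dt. \tag{5}$$

This is a homogeneous polynomial of degree $D$. The integrand is nonnegative, so $\nabla V_0(x)\cdot Ax\le0$. By the arithmetic–geometric mean inequality,

$$(cx)^D=-2d\int_0^\infty y^{D-1}\dot y\,dt\le V_0(x).$$

At $x=b$ we have $y=g$, and so

$$V_0(b)\le d\,\|g\|_\infty^{D-2}\left(\alpha\|g\|_2^2+\alpha^{-1}\|\dot g\|_2^2\right)=DN\|g\|_\infty^D. \tag{6}$$

Let $A^T\Pi+\Pi A=-I$, and put $V=V_0+\varepsilon(x^T\Pi x)^d$ with $\varepsilon>0$. Then $V$ is positive definite and

$$\nabla V\cdot f\le-\varepsilon d\,(x^T\Pi x)^{d-1}|x|^2+O(|x|^{D+1}).$$

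For small $p$, the set $\Omega_p=\{V<p^D\}$ is therefore positively invariant and attracted to $0$. It is feasible because $V\ge(cx)^D$. The function $W_p=1-V/p^D$ satisfies (C2) and (C3).

Since $V(x_{cl}(\tau))=\tau^D(V(b)+O(\tau))$, we have $\hat t(p)/p\to V(b)^{-1/D}$. By (2), $L_D\le V(b)^{1/D}/\|g\|_\infty$. Let $\varepsilon\to0$ and use (6). Finally, $D^{1/D}\le\sqrt2$ for even $D$. This proves Theorem 1. ∎

### C. The Test System

Connect $n$ machines of unit inertia to an infinite bus:

$$\dot\delta_k=\omega_k,\qquad\dot\omega_k=P_k-K_k\sin\delta_k-2\sigma\omega_k,\qquad\Big|\sum_{k=1}^n\omega_k\Big|<p. \tag{7}$$

The constraint limits the center of inertia frequency. As in [2], the fault is at the infinite bus and sets every $K_k$ to zero until it is cleared. A machine with $P_k<0$ is a motor.

Given $\sigma>0$, a nonzero dispatch $P$ and positive integers $\nu_1,\dots,\nu_n$, set

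$$K_k=\sqrt{P_k^2+(\nu_k^2+\sigma^2)^2},\qquad \delta_k^s=\arcsin(P_k/K_k).$$

Then $K_k\cos\delta_k^s=\nu_k^2+\sigma^2$. Identify the state space with $\mathbb C^n$ through

$$z_k=\omega_k+(\sigma+i\nu_k)(\delta_k-\delta_k^s).$$

For $\theta$ in the torus $\mathbb T^n$, let $e^{i\theta}z$ have entries $e^{i\theta_k}z_k$. Direct calculation gives

$$e^{At}z=e^{-\sigma t}e^{i\nu t}z,\qquad b=P,\qquad cz=\operatorname{Re}\sum_k(1+i\sigma/\nu_k)z_k. \tag{8}$$

Hence $g(t)=e^{-\sigma t}G(t)$, where

$$G(t)=\sum_kP_k\left(\cos\nu_kt-\frac{\sigma}{\nu_k}\sin\nu_kt\right).$$

If $|P_k|\le1$, $\nu_k\ge n$ and $\sigma\le1$, then

$$\|g\|_\infty\le1+\max_t\Big|\sum_kP_k\cos\nu_kt\Big|. \tag{9}$$

Let $\bar\nu=\max_k\nu_k$. Since $G$ has period $2\pi$, we have $\|G\|_\infty\le e^{2\pi\sigma}\|g\|_\infty$. Bernstein's inequality $\|\dot G\|_\infty\le\bar\nu\|G\|_\infty$ then gives $N\le e^{4\pi\sigma}(\bar\nu+\sigma)/(2\sigma)$. The damping ratios are $\zeta_k=\sigma/\sqrt{\sigma^2+\nu_k^2}$. Consequently, for $\sigma\le1/20$,

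$$N\le2\bar\nu/\sigma,\qquad1/\zeta_k\le2\bar\nu/\sigma. \tag{10}$$

Call $\nu$ *$D$-free* if no nonzero $m\in\mathbb Z^n$ with $\sum_k|m_k|\le D$ satisfies $m\cdot\nu=0$. If $W$ is a polynomial of degree at most $D$ in $(\operatorname{Re}z,\operatorname{Im}z)$, then $W(re^{i\theta}b)$ contains only harmonics $e^{im\cdot\theta}$ with $\sum_k|m_k|\le D$. For $D$-free $\nu$, the average

$$\overline W(r)=\frac1{2\pi}\int_0^{2\pi}W\big(re^{i(\theta+\nu t)}b\big)\,dt \tag{11}$$

therefore **does not depend on $\theta$**. It is a polynomial in $r$ of degree at most $D$, with $\overline W(0)=W(0)$.

### D. A Ceiling on the Certified Clearing Time

We use the Remez inequality [13] in the following form. If $U$ is a real polynomial of degree at most $D$, and $E$ is a subset of positive measure of an interval $J$, then

$$\sup_J|U|\le(4|J|/|E|)^D\sup_E|U|.$$

We also need a constant $\mu=\mu(D\bar\nu,s)\in(0,1]$ such that

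$$\int_EF\,dt\ge\mu\int_0^{2\pi}F\,dt \tag{12}$$

for every nonnegative trigonometric polynomial $F$ of degree at most $D\bar\nu$ and every $E\subset[0,2\pi]$ of measure at least $2\pi/s$. For $s=1$, take $\mu=1$. In general, if no such constant existed, compactness would give a nonzero $F\ge0$ with arbitrarily small integrals over sets of measure at least $2\pi/s$. This is impossible because $F$ has finitely many zeros.

**Proposition 5.** Let $\nu$ be $D$-free and $\sigma\le\mu(128s)^{-D}/16$. Then every certificate of degree $D$ with $s$ inequalities for (7) satisfies

$$\limsup_{p\to0}\frac{\hat t(p)}{p}\le\frac2{\sum_k|P_k|}.$$

Consequently,

$$L_{D,s}\ge\frac{\sum_k|P_k|}{2\|g\|_\infty}. \tag{13}$$

*Proof.* Put $R_0=1/\sum_k|P_k|$, $\beta=e^{-2\pi\sigma}$ and $\eta=\beta^{-2}-1$. Since $\sigma\le2^{-11}$,

$$\eta<16\sigma\le\mu(128s)^{-D}. \tag{14}$$

Suppose that $\hat t(p)>2R_0p$ along a sequence $p\to0$. By (C3), we may assume that $W_p^j(p\,\cdot)$ converges to a polynomial $W^j$ with $W^j(0)=1$. These limits stay fixed for the rest of the proof.

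Divide the state by $p$ and write $\Omega_p'=\Omega_p/p$. The rescaled flow converges to $e^{At}z$, uniformly for bounded $z$ and bounded positive or negative $t$. The rescaled fault trajectory $\xi_p(r)=x_{cl}(pr)/p$ converges to $rb$, uniformly on $[0,2R_0]$.

*Step 1: Rotate the fault trajectory until it touches the boundary.* Fix $R\in(R_0,2R_0]$ and let

$$\Theta_p=\{\theta\in\mathbb T^n:\ e^{i\theta}\xi_p([0,R])\subset\Omega_p'\}.$$

This set is open and contains $0$. Choose $\theta^*$ with $e^{i\theta_k^*}P_k=|P_k|$ for all $k$. By (8), $c\,e^{i\theta^*}\xi_p(R)\to R/R_0>1$, so $\theta^*\notin\Theta_p$ for small $p$.

The torus is connected, so $\Theta_p$ has a boundary point $\theta_p$. The curve $e^{i\theta_p}\xi_p([0,R])$ lies in the closure of $\Omega_p'$, and some point $z_p=e^{i\theta_p}\xi_p(r_p)$ on it lies in $\partial\Omega_p'$.

Along a subsequence, $\theta_p\to\theta$ and $r_p\to r^*\le R$. By (C2), some $W^j$ vanishes at $r^*e^{i\theta}b$. Since $W^j(0)=1$, we have $r^*>0$. Set

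$$\rho=\beta R,\qquad F_j(r,t)=W^j\big(re^{i(\theta+\nu t)}b\big).$$

We claim that for each $t\in[0,2\pi]$:

(a) every $F_j(\cdot,t)$ is nonnegative on $[0,\rho]$;

(b) some $F_j(\cdot,t)$ has a zero in $[\rho,(1+\eta)\rho]$.

To prove (a), let $r\in[0,\rho]$, so that $re^{\sigma t}\le R$. Follow the point $e^{i\theta_p}\xi_p(re^{\sigma t})$ forward for time $t$. By invariance and continuity of the flow, its image lies in the closure of $\Omega_p'$. By (8), the images converge to $re^{i(\theta+\nu t)}b$. Now (C2) gives (a).

To prove (b), let $T\ge0$ be the least number with $T\equiv-t\pmod{2\pi}$ and $r^*e^{\sigma T}\ge\rho$. Put $r'=r^*e^{\sigma T}$. Then $r'\le R/\beta=(1+\eta)\rho$. This follows from $r^*\le R$ if $T<2\pi$, and from minimality otherwise.

Follow $z_p$ backward for time $T$. Its image is outside $\Omega_p'$, because $z_p\notin\Omega_p'$ and the set is positively invariant. These images converge to $r'e^{i(\theta+\nu t)}b$. The proof of (a) supplies points in the closure of $\Omega_p'$ that converge to $\rho e^{i(\theta+\nu t)}b$. For each $p$, the segment joining the two points meets $\partial\Omega_p'$. Apply (C2) there and pass to a subsequential limit to obtain (b).

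*Step 2: Average over one period.* Let $q_0,\dots,q_D$ be the Lagrange polynomials for the nodes $0,1/D,\dots,1$, and let $C_l=\max_{[1,2]}|q_l'|$. Then

$$\sum_{l=0}^DC_l\le\sum_{l=0}^D\frac{D\,2^{D-1}D^D}{l!\,(D-l)!}\le\frac D2(4e)^D\le16^D.$$

Suppose that $F_j(\cdot,t)$ vanishes at $\rho u$ with $1\le u\le1+\eta$. Interpolation and (a) give

$$F_j(\rho,t)=\sum_l\big(q_l(1)-q_l(u)\big)F_j(l\rho/D,t)\le\eta\sum_lC_l\,F_j(l\rho/D,t).$$

By (b), there is a $j$ for which this inequality holds on a set $E\subset[0,2\pi]$ of measure at least $2\pi/s$. Integrate it over $E$. Apply (12) on the left, and use (a) to extend the integrals on the right to $[0,2\pi]$. By (11),

$$0\le\overline{W^j}(\rho)\le\mu^{-1}\eta\,16^DB_j,\qquad B_j=\max_{[0,\,2\beta R_0]}\big|\overline{W^j}\big|\ge1. \tag{15}$$

*Step 3: Vary the radius.* The angle $\theta$ depended on $R$, but the polynomials $\overline{W^j}$ do not. Thus every $\rho\in(\beta R_0,2\beta R_0]$ satisfies (15) for some $j$. For one $j$, it holds on a set of measure at least $\beta R_0/s$. The Remez inequality on $[0,2\beta R_0]$ yields

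$$B_j\le(8s)^D\mu^{-1}\eta\,16^DB_j.$$

This contradicts (14). Finally, (13) follows from (2) and (4). ∎

### E. Choice of Frequencies and Dispatch

By (9) and (13), we need $D$-free frequencies and a dispatch for which $\sum_kP_k\cos\nu_kt$ stays much smaller than $\sum_k|P_k|$.

The first construction uses the sets of Bose and Chowla [14], whose character sums were bounded by Katz [15]. We need Weil's theorem in the following form [16]. If $\Psi$ is a nontrivial Dirichlet character modulo a polynomial $\Phi\in\mathbb F_q[X]$, extended by zero to non-units, then

$$\Big|\sum_{a\in\mathbb F_q}\Psi(X+a)\Big|\le(\deg\Phi-1)\sqrt q. \tag{16}$$

**Lemma 6.** Let $d\ge1$ and let $q\ge5$ be prime. For some $n\le q-1$, there are $(2d+1)$-free integers $\nu_1,\dots,\nu_n\in[q-1,(d+1)q^d]$ and numbers $P_k\in[-1,1]$ such that

$$\sum_k|P_k|\ge\frac q4,\qquad\Big|\sum_kP_ke^{i\nu_kt}\Big|\le d\sqrt q\quad\text{for all real }t.$$

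*Proof.* Let $\gamma$ generate the multiplicative group of $\mathbb F_{q^d}$, which has even order $M=q^d-1$. Index the machines by the $a\in\mathbb F_q$ with $a\ne0$ and $\gamma+a\ne0$, so that $q-2\le n\le q-1$. For a shift $h$ chosen below, define $\ell_a\in\{0,\dots,M-1\}$ and $\nu_a$ by

$$\gamma^{\ell_a}=\gamma^h(\gamma+a),\qquad\nu_a=dM+\ell_a.$$

*Freeness.* A forbidden relation gives disjoint multisets $I,I'$ of indices with equal sums of $\nu_a$ and $0<|I|+|I'|\le2d+1$. If $|I|>|I'|$, then $|I'|\le d$, and the sums differ by at least $dM-d(M-1)>0$. Hence $|I|=|I'|\le d$. The polynomial

$$\prod_{a\in I}(X+a)-\prod_{a\in I'}(X+a)$$

then has degree less than $d$ and vanishes at $\gamma$, which has degree $d$ over $\mathbb F_q$. It is therefore zero, so $I=I'$. This is a contradiction.

*Dispatch.* For real $t$, define $v_t$ on $\mathbb Z/M\mathbb Z=\{0,\dots,M-1\}$ by $v_t(\ell)=e^{i\ell t}$ for $\ell<M/2$ and $v_t(\ell)=0$ otherwise. Let $w=(2/M)\,v_0*v_0$, where $*$ is the convolution sum on this group. Then $0\le w\le1$, and $w$ has mean $1/2$. Averaging over $h$ shows that some shift gives $\sum_aw(\ell_a)\ge n/2\ge q/4$. Fix this shift and set

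$$P_a=\chi_2(a)\,w(\ell_a),$$

where $\chi_2$ is the Legendre symbol.

*Peak.* The convolution does not wrap around, so $w(\ell)e^{i\ell t}=(2/M)(v_t*v_t)(\ell)$. By the convolution theorem and Parseval's identity,

$$w(\ell)e^{i\ell t}=\sum_{j=0}^{M-1}u_j(t)\,e^{2\pi ij\ell/M},\qquad\sum_j|u_j(t)|=\frac2M\sum_\ell|v_t(\ell)|^2=1.$$

It therefore suffices to bound $\sum_a\chi_2(a)\chi(\gamma+a)$ for every multiplicative character $\chi$ of $\mathbb F_{q^d}$.

Let $\Phi$ be $X$ times the minimal polynomial of $\gamma$, and let $\Psi(U)=\chi_2(U(0))\chi(U(\gamma))$. The two factors of $\Phi$ are coprime and $\chi_2$ is nontrivial, so $\Psi$ is a nontrivial character modulo $\Phi$. Since $\deg\Phi=d+1$, inequality (16) gives the bound $d\sqrt q$. ∎

The second construction is better when the degree is large. It uses the random sign method of Salem and Zygmund [17].

**Lemma 7.** Let $n\ge D\ge2$ and $\lambda=n/D$. There are $D$-free integers $\nu_1,\dots,\nu_n\in[n,2(9\lambda)^D]$ and signs $P_k=\pm1$ such that

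$$\Big|\sum_kP_k\cos\nu_kt\Big|\le8\sqrt{nD\log2\lambda}\quad\text{for all real }t.$$

*Proof.* Let $M=\binom{2n+D}{D}$, so that $n\le M\le(9\lambda)^D$. Splitting a vector into its positive and negative parts shows that fewer than $M$ nonzero $m\in\mathbb Z^n$ have $\sum_k|m_k|\le D$. Choose the $\nu_k$ independently and uniformly from $\{M+1,\dots,2M\}$. Each relation $m\cdot\nu=0$ has probability at most $1/M$, so a $D$-free choice exists.

Fix this choice, take independent uniform signs, and put $Y(t)=\sum_kP_k\cos\nu_kt$. By Bernstein's inequality, $\|Y\|_\infty$ is at most twice the maximum of $|Y|$ over $13M$ equally spaced points of a period. At each point, Hoeffding's inequality gives $\Pr(|Y|\ge u)\le2e^{-u^2/(2n)}$. A union bound shows that some choice of signs has $\|Y\|_\infty\le\sqrt{8n\log(27M)}$. Finally, $27M\le(2\lambda)^{8D}$. ∎

### F. Completion of the Lower Bounds

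*Proof of Theorem 2.* Put $X=2^{-28}Q^{2/D}$. If $X<10$, the claimed bound is below one, and a single machine with damping ratio $1/2$ suffices.

Otherwise, Bertrand's postulate gives a prime $q\in[X/2,X]$. Use Lemma 6 with $d=D/2$, and take $\sigma=2^{-7D-11}$. Proposition 5 then applies with degree $D+1$ and $s=1$. By (9), $\|g\|_\infty\le1+d\sqrt q\le D\sqrt q$, so (13) gives

$$L_{D+1}\ge\frac{\sqrt q}{8D}\ge2^{-18}\frac{Q^{1/D}}D.$$

Moreover,

$$2\bar\nu/\sigma\le(d+1)\,2^{7D+12}q^{D/2}\le(2^{14}\sqrt q)^D\le Q.$$

The claims on $N$ and the damping ratios follow from (10). ∎

*Proof of Theorem 3.* Use Lemma 7, and take $\sigma=\mu(128s)^{-D}/16$. By (9), $\|g\|_\infty\le10\sqrt{nD\log2\lambda}$. Since $\sum_k|P_k|=n$, inequality (13) gives the bound on $L_{D,s}$. For $s=1$,

$$2\bar\nu/\sigma\le2^{7D+6}(9\lambda)^D\le(2^{17}\lambda)^D,$$

and (10) applies. ∎

*Proof of Corollary 4.* If $D$ is even and $D\ge2\log Q/\log\Lambda$, then Theorem 1 gives $L_D\le\sqrt{2\Lambda}\le\Lambda$. This proves the upper bound.

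For the lower bound, let $2\le D\le\log Q/(40\log\Lambda)$. Apply Theorem 3 with $s=1$ and $n=\lambda D$, where $\lambda=\lceil320000\Lambda^4\rceil$. Since $\log2\lambda<\sqrt{2\lambda}$, the loss exceeds $(\lambda/2)^{1/4}/20\ge\Lambda$. Also $2^{17}\lambda\le2^{36}\Lambda^4\le\Lambda^{40}$, so $N\le Q$. ∎

## IV. Computation and Large Scale Systems

The function (5) can be computed without simulation. The number $\alpha$ comes from a controllability Gramian, and $V_0$ is the unique homogeneous polynomial of degree $D$ with

$$\nabla V_0\cdot Ax=-\frac D2\left(\alpha(cx)^D+\alpha^{-1}(cx)^{D-2}(cAx)^2\right).$$

For $n_x$ states, this is a linear system in $\binom{n_x+D-1}{D}$ unknowns. By Theorem 2, optimizing over all certificates of the same degree with one inequality cannot improve its worst-case exponent.

By Theorem 3, a loss bounded independently of the number of machines requires $D$ to grow at least linearly with $n$. A dense polynomial of that degree has exponentially many coefficients. This is a bound on degree, and it does not exclude compact representations of high degree polynomials or methods based on simulation.

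The lower bounds use only the triple $(A,b,c)$, so they also hold for $f(x)=Ax$ and $x_{cl}(\tau)=\tau b$. In that case, any set $\Omega$ that satisfies (C1)–(C2) at $p=1$ with polynomials of degree at most $D$ generates a certificate $\Omega_p=p\Omega$. Condition (C3) is then automatic. In particular, Theorems 2 and 3 bound the conservatism of the impulse response estimates of [7] at every level of their hierarchy.

## V. Results for the Test System

The limit $p\to0$ has a physical reading. Give the machines in (7) inertia $\varepsilon^2$ and damping $2\sigma\varepsilon$, and fix the frequency limit at $p_0$. Rescaling time recovers (7) with $p=\varepsilon p_0$. The bounds thus describe falling inertia at a fixed relay setting and fixed damping ratios.

A direct method can also miss the benefit of revising the relay that actually binds. In the system of Theorem 3, add the limit $|\omega_1|<\kappa p$. By (2), the CCT is asymptotic to $p\min(\kappa,1/\|g\|_\infty)$. Throughout the range $2/n<\kappa<1/\|g\|_\infty$, the new relay determines the CCT, which grows in proportion to its setting. By Proposition 5, the certified value stays below $(2/n+o(1))p$ throughout this range.

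Without any limit, a direct method is almost exact on the networks of Lemmas 6 and 7. The machines are then independent, and those with $P_k=0$ do not move. By reflection, consider one machine with $0<P\le1$ and $K\ge n^2$. Put $U(\delta)=-P\delta-K\cos\delta$ and $\delta^u=\pi-\delta^s$.

During the fault, $\omega^2/2\le P(\delta-\delta^s)$. The equal area condition $\omega^2/2+U(\delta)<U(\delta^u)$ therefore holds as long as $K(\cos\delta-\cos\delta^u)>\pi$. For $\delta^s\le\delta\le\delta^u$,

$$\cos\delta-\cos\delta^u\ge2(\delta^u-\delta)^2/\pi^2,$$

so the condition certifies clearing at every angle up to $\delta^u-4/n$. Clearing at $\delta^u$ is unstable, because the machine can only reverse at a larger angle, where $U<U(\delta^u)$.

The fault-on angle is convex in time, so these two clearing times differ by a factor of $1+O(1/n)$. Hence $n$ energy inequalities give the unconstrained CCT to within that factor. Once the frequency limit is added, Theorem 3 with $s=n$ shows that no $n$ inequalities of fixed degree satisfying (C1)–(C3) achieve a factor independent of $n$.

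## VI. Conclusions

For tight limits and certificates with one inequality satisfying (C1)–(C3), the worst-case loss in CCT and in its sensitivity to the setting has order $N^{1/D}$ at each fixed even degree $D$. Degree of order $\log N$ is necessary and sufficient to guarantee a factor of two. No fixed degree in this class can therefore replace the simulation step of [2] with uniform accuracy, even when the machines interact only through the constraint.

The lower bounds are worst-case statements. They use tuned frequencies and very light damping, and their constants have not been optimized. For well damped responses, Theorem 1 is the informative bound: $N=5$ gives $L_4<2.12$ and $L_8<1.59$. Three questions remain open: whether the factor $D$ in Theorem 2 can be removed, how the loss depends jointly on $N$ and $s$, and whether (C3) can be dropped for polynomial certificates of the nonlinear model.
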